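# Constant-Factor Scheduling in Near-Linear Memory Takes Θ(log\* L) Passes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how well a classical scheduling problem can be approximated by an algorithm that reads its input a few times and cannot store it. There are $n$ jobs, each with a list of time intervals in which it may run, and we seek a conflict-free schedule of maximum profit. All input numbers are polynomial in $n$. The primal-dual algorithm of Panconesi and Sozio treats the intervals in about $\log L$ phases, where $L$ bounds the ratio of the longest to the shortest, and so obtains a constant approximation from about $\log L$ passes. We show that $\log^* L$ passes are enough and that, for $L\le n$, this is optimal up to an additive constant. More precisely, for every $q\ge2$ and $L\le n$, the best approximation ratio achievable with $q$ passes and near-linear memory is $\Theta(\log^{(q)}L)$, the $q$ times iterated logarithm of $L$. The algorithm is deterministic and runs in polynomial time. The lower bound is unconditional, and it holds for randomized algorithms and a single resource.

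**Categories and Subject Descriptors:** F.2 [Analysis of Algorithms and Problem Complexity]

**General Terms:** Algorithms, Theory

**Keywords:** Scheduling, Primal-Dual, Streaming Algorithms, Lower Bounds

## 1. INTRODUCTION

In this paper we give a tight trade-off between the number of passes made over the input of a scheduling problem and the quality of the schedule that can be found. To our knowledge the trade-off has not been studied before.

The problem is the one considered by Panconesi and Sozio [16] (see § 2 for definitions). Each of $n$ jobs has a list of *instances*, that is, ways of executing it. An instance specifies a resource, a time interval and a profit. We must choose at most one instance of each job, with no overlap on any resource, so as to maximize the total profit.

The standard solution pushes some instances on a stack while raising dual variables, and then pops a schedule [4, 5]. It needs the instances sorted by end time. Since a network cannot sort quickly, Panconesi and Sozio make do with a coarser order. They use $O(\log L)$ phases, one for each class of lengths, where $L$ bounds the ratio of the largest length to the smallest. Their stack holds only logarithmically many instances per job, however long the lists are.

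Thus a small summary of the input suffices, provided that the instances can be inspected in the right order. We ask what this proviso costs. *If the instances come in an arbitrary order, and there is room for little more than the stack, how many times must they be read?* This is a question about the semi-streaming model [9]. One may also picture processors on a ring, each holding some jobs, that hand around a token of near-linear size. A pass is then a lap of the token, and our bounds hold in this setting too.

Spending one pass on each phase of [16] gives a constant approximation in $O(\log L)$ passes. The true answer is far smaller, but it is not a constant. Let $\log^{(q)}$ denote the $q$ times iterated logarithm, and assume that the input numbers are polynomial in $n$. We prove the following, with constants that do not depend on $q$.

- For every $q\ge1$, a deterministic polynomial-time algorithm computes an $O(\log^{(q)}L)$-approximation in $q$ passes with $O(n\log^4n)$ bits of memory (Theorem 1).
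- For every $q\ge2$ and $L\le n$, every randomized $q$-pass algorithm with at most $n2^{\sqrt{\log n}}$ bits has ratio $\Omega(\log^{(q)}L)$. This holds even if there is one resource and each job has one length, has one profit, and presents all its instances consecutively (Theorem 2).
- Hence, for $L\le n$ and memory between these two bounds, the optimal ratio is $\Theta(\log\log L)$ with two passes and $\Theta(\log\log\log L)$ with three. A constant ratio is attained with $\log^*L$ passes and requires $\log^*L-O(1)$.

The algorithm rests on changing the way time is measured. A pass that has to distinguish $m$ classes of instances produces a new measure of time, under which the next pass has to distinguish only $O(\log m)$ classes. The lower bound reverses this step. It hides many hard inputs inside a larger one, which costs the algorithm one pass and costs us one exponentiation.

We do not claim that the bound for $q=1$ is tight. The lower bound concerns finding a schedule, as opposed to estimating its profit. It uses jobs of different profits, and we leave open the trade-off for unit profits.

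**Related work:** The sequential stack algorithm, a 2-approximation, is due to Bar-Noy et al. [4] and to Berman and DasGupta [5]. Chakaravarthy, Roy and Sabharwal [7] improved the distributed ratio of [16] from $20+\epsilon$ to $4+\epsilon$, keeping the $\log L$ phases. Two special cases have constant approximations in one pass. If all lengths are one, the problem is weighted bipartite matching. Here Paz and Schwartzman [17] obtain $2+\epsilon$, also with a stack, and the factor 2 is optimal [2]. If each job has one instance and profits are equal, Emek, Halldórsson and Rosén [8] obtain the factor 2 in memory proportional to the optimum. Our lower bound shows that no constant number of passes gives a constant ratio for the common generalization.

The lower bound draws on several earlier ideas. The gadget of Lemma 4 is a variant of the Ruzsa–Szemerédi graphs of Fischer et al. [10], as adapted to streaming in [11, 12]. Hiding a few relevant subproblems among many, recursively, is the method of [1, 3, 13, 14]. Nested intervals are familiar from online lower bounds such as [6], and the induction in Lemma 6 is in the style of pointer chasing [15]. Our contribution is the recursive arrangement in time, which makes the irrelevant subproblems almost worthless at a cost that matches the algorithm.

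## 2. PRELIMINARIES

Time consists of integer *slots*. We give the resources disjoint ranges of slots, so that there is a single time line. An instance $I$ is an interval of $|I|$ slots, together with a job $j(I)$ and a positive integer profit $p(I)$. A *schedule* is a set of pairwise disjoint instances of distinct jobs. We write $p(R)$ for the total profit of a set $R$, and $OPT$ for the maximum profit of a schedule.

The algorithm is given an upper bound $n$ on the number of jobs and an upper bound $L\ge2$ on the ratio of any two lengths. We let $P\ge2$ bound the ratio of any two profits. The instances are listed in a stream, in an arbitrary order that is the same in each pass. The output is computed from the memory contents after the last pass. A *word* holds any one number of the input.

An algorithm is an *$\alpha$-approximation* if its expected profit on every input is at least $OPT/\alpha$. An output that is not a schedule of input instances has profit zero. In particular, the lower bound covers algorithms that succeed with constant probability.

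Logarithms are binary, and $[k]=\{1,\dots,k\}$. We put $\log^{(0)}L=L$ and $\log^{(i+1)}L=\max\{1,\log\log^{(i)}L\}$. The least $i$ with $\log^{(i)}L=1$ is $\log^*L$. For a nonnegative vector $\mu$, we write $\mu(I)$ for the sum of its entries over $I$ and $|\mu|$ for the sum of all its entries.

## 3. THE LP FORMULATION

For a set $R$ of instances, the usual relaxation maximizes $\sum_{I\in R}p(I)x_I$ over $x\ge0$, subject to a load of at most one on each job and each slot. Its dual is

$$\min\ |u|+|v|\qquad\text{s.t.}\quad u_{j(I)}+v(I)\ge p(I)\quad\forall I\in R,\qquad u,v\ge0. \tag{DP}$$

**Fact 1 ([4, 5])** *Given $R$, one can compute in polynomial time a schedule $S\subseteq R$ and a feasible solution of (DP) with $|u|+|v|\le2p(S)$.*

We recall the argument. Scan the instances by increasing last slot. If $\delta_I=(p(I)-u_{j(I)}-v(I))/2$ is positive, push $I$ and add $\delta_I$ to the variables of its job and of its last slot. Then pop the stack, scheduling every instance that fits. The profit of a pushed instance $I$ is at least $\delta_I$ plus the $\delta_J$ of all earlier pushed instances $J$ in conflict with it. Every pushed instance is scheduled or conflicts with a scheduled one that was pushed later. Hence $p(S)\ge\sum\delta_I=(|u|+|v|)/2$.

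## 4. THE STREAMING ALGORITHM

In this section and the next, profits are rounded down to powers of two. This loses a factor of at most 2.

Pass $i$ keeps a set $R_i$ of instances, and at the end we apply Fact 1 to everything that was kept. The pass divides the instances into $m_i$ classes and treats the classes simultaneously. It rejects an instance if its place in time is already represented within its class, or if its job has used up a quota $b_i$.

The difficulty is that kept instances of different classes may pile up on the same slots. A job may spend its quota on such a pile and miss its only useful instance. A quota of $m_i^2$ makes this loss negligible. However, a place in time may then be represented by a job that represents many other places as well, and that can be scheduled in only one of them. Such places must be examined again.

We record them in a *clock* $\mu_i$, a nonnegative vector indexed by slots. Every instance that needs another look satisfies $\mu_i(I)\ge p(I)$. The total mass of the clock is only $O(m_i^2)\cdot OPT$, so we can ignore instances whose ratio $\mu_i(I)/p(I)$ is much larger than $m_i^2$. The remaining ratios fall into $O(\log m_i)$ classes.

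**Definition 1 (First pass)** *In pass 1 all instances are active. An instance $I$ has class $d$ if $2^d\le|I|<2^{d+1}$, and its anchor is the first multiple of $2^d$ in $I$. It is weakly covered if $R_1$ contains an instance with the same class, anchor and profit. At the end of the pass, $\mu_1$ is obtained by adding mass $p(I)$ at the anchor of each $I\in R_1$.*

**Definition 2 (Later passes)** *In pass $i\ge2$, an instance $I$ is active, with class $d$, if*

$$2^dp(I)\le\mu_{i-1}(I)<2^{d+1}p(I)\quad\text{for some }d\in\{0,\dots,m_i-1\}.$$

*Let $U_d$ be the union of the intervals of class $d$ currently in $R_i$. The instance is weakly covered if $\mu_{i-1}(I\cap U_d)\ge\mu_{i-1}(I)/2$. At the end of the pass we set, for every slot $t$,*

$$\mu_i(t)=\mu_{i-1}(t)\sum_{d:\,t\in U_d}2^{1-d}.$$

In any pass, an instance is *blocked* if $R_i$ contains $b_i$ instances with the same job and the same profit.

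**Algorithm 1** The streaming algorithm with at most $q$ passes

```
 1: m_1 := ceil(log L) + 1
 2: for i = 1, 2, ... do
 3:    pass i is the last one if i = q or m_i <= 64
 4:    b_i := 1 in the last pass, and b_i := m_i^2 otherwise
 5:    R_i := empty set
 6:    for each instance I of the stream do
 7:       if I is active, not weakly covered and not blocked, add I to R_i
 8:    compute the clock mu_i
 9:    if pass i is the last one, leave the loop
10:    m_{i+1} := ceil(3 log m_i) + 6
11: output the schedule given by Fact 1 for the union of the sets R_i
```

## 5. ANALYSIS OF THE ALGORITHM

Let $z$ be the last pass. Let $(u,v)$ be the dual solution obtained in line 11, and put $D=|u|+|v|$. Call a kept instance $I$ *job-paid* if $u_{j(I)}\ge p(I)/2$, and *time-paid* if $v(I)\ge p(I)/2$. Each kept instance is of at least one kind.

**Observation 1** *If $I$ is active in pass $i$, then at the end of the pass either $I$ is blocked or $\mu_i(I)\ge p(I)$.*

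Indeed, if $I$ is not blocked, then it was kept or was weakly covered on arrival. In both cases it is weakly covered at the end. For $i=1$ its anchor then has mass at least $p(I)$. For $i\ge2$ we get $\mu_i(I)\ge2^{1-d}\mu_{i-1}(I)/2\ge p(I)$.

**Observation 2** *We have $m_{i+1}\le m_i/2$ for $i<z$, and $m_z\le64\log^{(q)}L$.*

The first claim holds because $3\log m+7\le m/2$ for $m\ge64$. For the second, $m_i\le32\log^{(i)}L$ follows by induction from $3\log(32x)+7=22+3\log x$. If $z<q$, then $m_z\le64$.

**Lemma 1** *The time-paid instances of $R_i$ have total profit at most $16m_i|v|$.*

PROOF. There are at most $m_i$ classes, so it suffices to prove the bound $16|v|$ for a single class $d$.

Let $i=1$. An instance of class $d$ with anchor $a$ lies in the window $W_a=(a-2^d,\,a+2^{d+1})$. The profits of the time-paid instances with this class and anchor are distinct powers of two, each at most $2v(W_a)$. They add up to at most $4v(W_a)$. Every slot lies in at most three windows of class $d$, so the total is at most $12|v|$.

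Let $i\ge2$ and $\mu=\mu_{i-1}$. Let $C$ be the set of time-paid instances of class $d$ in $R_i$, and let $U$ be their union. When an instance is kept, more than half of its $\mu$-mass lies outside all previously kept instances of its class. Therefore

$$p(C)\le2^{-d}\sum_{I\in C}\mu(I)\le2^{1-d}\mu(U).$$

Take a minimal subfamily $C'\subseteq C$ with union $U$. Its members are intervals, so no slot lies in three of them. Thus

$$\mu(U)\le2^{d+1}\sum_{I\in C'}p(I)\le2^{d+2}\sum_{I\in C'}v(I)\le2^{d+3}|v|.$$

The two inequalities give $p(C)\le16|v|$. ∎

**Lemma 2** $|\mu_i|\le16b_i|u|+64m_i|v|$.

PROOF. A job $j$ has at most $b_i$ instances of each profit in $R_i$, so its job-paid instances there have total profit at most $4b_iu_j$. With Lemma 1 this gives $p(R_i)\le4b_i|u|+16m_i|v|$. Now $|\mu_1|=p(R_1)$, and for $i\ge2$ we have $|\mu_i|=\sum_d2^{1-d}\mu_{i-1}(U_d)\le4p(R_i)$. ∎

**Lemma 3** *Every schedule $O$ of the input satisfies $p(O)\le83m_zD$.*

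PROOF. The instances $I\in O$ with $u_{j(I)}\ge p(I)/2$ have total profit at most $2D$. Assign every other $I\in O$ to the largest $i\le z$ such that $I$ is active in passes $1,\dots,i$.

Suppose that $I$ is assigned to $i$ and is blocked at the end of pass $i$. The $b_i$ instances that block it have its job and its profit. They are therefore not job-paid, and so they are time-paid. Distinct members of $O$ have distinct jobs. By Lemma 1, all such $I$ together have profit at most $16m_iD/b_i$. This is $16D/m_i$ for $i<z$, and $16m_zD$ for $i=z$.

The remaining instances assigned to $i$ are disjoint and satisfy $\mu_i(I)\ge p(I)$, by Observation 1. If $i=z$, their total profit is at most $|\mu_z|\le64m_zD$. If $i<z$, they are inactive in pass $i+1$, so

$$\mu_i(I)\ge2^{m_{i+1}}p(I)\ge64m_i^3\,p(I).$$

Since $|\mu_i|\le64m_i^2D$ by Lemma 2, their total profit is at most $D/m_i$. Altogether,

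$$p(O)\le2D+\sum_{i<z}\frac{17D}{m_i}+80m_zD.$$

For $i<z$ we have $m_i>64$, so Observation 2 gives $\sum_{i<z}1/m_i\le1/32$. The claim follows. ∎

The output has profit at least $D/2$, so it remains to bound the memory. There are $O(\log P)$ rounded profits, and $\sum_ib_i=O(\log^2L)$. Hence $O(n\log^2L\log P)$ instances are kept. Only the two latest clocks need to be stored, and they are supported on the anchors of $R_1$. Pass $i$ multiplies each mass by a binary fraction of at most $m_i$ bits. As $\sum_im_i=O(\log L)$, each mass fits in $O(1)$ words. We have proved the following.

**Theorem 1** *For every $q\ge1$, Algorithm 1 is a deterministic polynomial-time $O(\log^{(q)}L)$-approximation. It makes at most $q$ passes and uses $O(n\log^2L\log P)$ words. The hidden constants are absolute.*

## 6. THE HARD INPUTS

We construct random inputs of levels $0,1,\dots,q$. An input of level $\ell$ contains many independent inputs of level $\ell-1$, of which a small fraction are *special*. The stream reveals which ones only after they have gone by. The others must be nearly worthless. We achieve this by placing later instances inside their intervals, so that they all compete for the same time.

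The first ingredient lets many inputs share the same jobs, which keeps $n$, and with it the memory, small.

**Definition 3** *A $(K,s)$-gadget is a finite set $X$ with a permutation $\sigma_a$ of $X$ and a colouring $\chi_a:X\to[K]$ for each label $a\in[s]$, subject to two conditions.*

1. *$\sigma_a(x)\ne\sigma_b(x)$ for all $x$ and all $a\ne b$.*
2. *For each $a$, at most $2|X|/K$ elements are exposed for $a$. Here $x$ is exposed for $a$ if $\chi_a(\sigma_b(x))=\chi_b(\sigma_b(x))$ for some $b\ne a$.*

A disjoint union of $(K,s)$-gadgets is again a $(K,s)$-gadget.

**Lemma 4** *For all $K,s\ge2$ there is a $(K,s)$-gadget with $\log|X|=O(K^2\log s\cdot\log(K\log s))$.*

PROOF. Put $g=\lceil2\log s\rceil$, $w=Kg$ and $Q=Kw$. Two random words of length $w$ over $8K$ letters agree in at least $g$ positions with probability at most $\binom wg(8K)^{-g}\le(e/8)^g<s^{-2}$. So there are $s$ words with pairwise agreement less than $g$. Their indicator vectors $f_1,\dots,f_s\in\{0,1\}^{8Q}$ satisfy $\langle f_a,f_a\rangle=w$, and $\langle f_a,f_b\rangle<g$ for $a\ne b$.

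Cut $\mathbb Z_Q$ into $K$ consecutive arcs of length $w$. For $\xi\in\mathbb Z_Q^{8Q}$, let $\mathrm{arc}_a(\xi)\in[K]$ be the arc containing $\langle\xi,f_a\rangle$. Adding $f_a$ to $\xi$ advances this arc cyclically by one. Let $X=\mathbb Z_Q^{8Q}\times[K]$, and define

$$\chi_a(\xi,c)=\mathrm{arc}_a(\xi),\qquad\sigma_a(\xi,c)=(\xi+\lambda f_a,\lambda),$$

where $\lambda\in[K]$ is the unique value with $\mathrm{arc}_a(\xi+\lambda f_a)=c$. The image determines $\xi$ and $c$, so $\sigma_a$ is a permutation. Condition 1 holds because $f_a\ne f_b$ and $0<\lambda<Q$.

Let $x=(\xi,c)$ be exposed for $a$ through $b$. Since $\chi_b(\sigma_b(x))=c$, we have $\mathrm{arc}_a(\xi+\lambda f_b)=c$ for some $\lambda\in[K]$. As $0\le\lambda\langle f_a,f_b\rangle<w$, the arc $\mathrm{arc}_a(\xi)$ is $c$ or its predecessor. For each $\xi$ this leaves two values of $c$, which proves condition 2. ∎

Fix $q\ge2$ and an integer $k\ge2$. Let $K$ be the least power of two with $K\ge qk^2$, and put $\theta=1-1/K$. Define

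$$k_1=k,\quad k_{\ell+1}=2\cdot4^{k_\ell},\quad h_\ell=Kk_\ell,\quad T_0=1,\quad T_\ell=(KT_{\ell-1})^{h_\ell}.$$

Level $\ell$ uses a $(K,s_\ell)$-gadget $X_\ell$ of size $N_\ell$. The numbers $s_\ell$ are chosen in § 7.

An input of level $\ell$ lives on $Y_\ell=N_1\cdots N_\ell$ disjoint *tracks*, each a copy of $[0,1)$. All its endpoints are multiples of $1/T_\ell$. Its set of jobs is fixed, and so are the length and the profit of each job. The instances depend on independent uniform random variables called *secrets*. We use rational profits for now.

**Level 0.** There is one track, and there are $k$ jobs of profit 1. There is one secret, with values in $[k]$. The job that it names has one instance, which is the whole track. The other jobs have none.

**Level $\ell\ge1$.** Write $h=h_\ell$ and $T=T_{\ell-1}$. The tracks are the pairs $(y,\omega)$, where $y\in X_\ell$ and $\omega$ is a track of level $\ell-1$. There are $h$ *stages*, and stage $i$ has a secret $a_i\in[s_\ell]$.

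At the start of stage $i$, each $y$ has $c_i=((K-1)T)^{i-1}$ *live cells*. These are disjoint subintervals of $[0,1)$ of length $(KT)^{-(i-1)}$. In stage 1 the only live cell is $[0,1)$. Stage $i$ proceeds as follows.

1. Cut every live cell into $K$ equal *parts*.
2. For each *address* $(r,x,a)\in[c_i]\times X_\ell\times[s_\ell]$, draw an independent input of level $\ell-1$, called a *copy*. Let $y=\sigma_a(x)$. Map each track $\omega$ of the copy affinely onto part $\chi_a(y)$ of the $r$-th live cell of $y$, on track $(y,\omega)$. Rename each job $j$ of the copy as $(i,r,x,j)$, and multiply its profit by $1/(hc_i)$.
3. For each $y$, *retire* part $\chi_{a_i}(y)$ of every live cell of $y$. Cut each of the other parts into $T$ equal cells. These are the live cells of stage $i+1$.

Copies that differ only in the label $a$ have the same jobs. By condition 1 they use different tracks, so no instance is generated twice. Note that step 2 does not depend on $a_i$.

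A copy of stage $i$ is *special* if its label is $a_i$. The instance of a level-0 input is *genuine*. At higher levels, the genuine instances are the genuine instances of the special copies. All other instances are *decoys*.

**Lemma 5** *In every input of level $q$, the genuine instances form a schedule of profit $Y_q$, and every schedule of decoys has profit at most $4Y_q/k$.*

PROOF. We argue by induction on the level. The special copies have disjoint sets of jobs, which together include all jobs. Since $\sigma_{a_i}$ is a permutation, each retired part receives exactly one special copy. The retired parts of a track are disjoint. Finally, the profit multipliers of the special copies add up to

$$\sum_{i=1}^h\frac{c_iN_\ell}{hc_i}=N_\ell.\tag{1}$$

It follows that at level $\ell$ the genuine instances form a schedule of profit $Y_\ell$, and that the profits of all jobs add up to $kY_\ell$.

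Next we bound *densities*, that is, profits divided by lengths. A part of stage $i$ has length $\theta^{i-1}/(Kc_i)$. So stage $i$ multiplies densities by $\theta^{1-i}/k_\ell$, which is at most $4^{k_\ell}/k_\ell$ because $\theta^K\ge1/4$. All densities at level $\ell$ are therefore at most $\rho_\ell$, where $\rho_0=1$ and $\rho_\ell=\rho_{\ell-1}4^{k_\ell}/k_\ell$. By the choice of the numbers $k_\ell$,

$$\rho_{\ell-1}/k_\ell=2^{1-\ell}/k.\tag{2}$$

Let $\varepsilon_\ell Y_\ell$ be the largest profit of a schedule of decoys in any input of level $\ell$. Then $\varepsilon_0=0$. For $\ell\ge1$, split such a schedule into three sets.

*Decoys of special copies.* By (1), these contribute at most $\varepsilon_{\ell-1}Y_\ell$.

*Instances of other copies that lie in retired parts.* If such a copy has stage $i$ and address $(r,x,a)$, then $a\ne a_i$ and $\chi_a(\sigma_a(x))=\chi_{a_i}(\sigma_a(x))$. Thus $x$ is exposed for $a_i$. The jobs $(i,r,x,j)$ with $x$ exposed for $a_i$ carry at most a $2/K$ fraction of the profit of all jobs. This set contributes at most $2kY_\ell/K$.

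*Instances whose part is not retired in their own stage.* Fix a track, and let $Z$ be the union of the cells that are live after stage $h$. It has length $\theta^h$. An instance $I$ of stage $i$ in this set is a union of live cells of stage $i+1$, because the endpoints within its copy are multiples of $1/T$. Hence $|I\cap Z|=\theta^{h-i}|I|$, and

$$p(I)\le\frac{\rho_{\ell-1}}{k_\ell}\,\theta^{1-i}|I|\le\frac{\rho_{\ell-1}}{k_\ell}\cdot\frac{|I\cap Z|}{|Z|}.$$

Scheduled instances are disjoint, so this set contributes at most $\rho_{\ell-1}/k_\ell$ per track.

By (2) we get $\varepsilon_\ell\le\varepsilon_{\ell-1}+2k/K+2^{1-\ell}/k$. Therefore $\varepsilon_q\le2qk/K+2/k\le4/k$. ∎

Each instance of the level-$q$ input arises through a sequence of stages $(i_q,\dots,i_1)$, one for each level. The stream lists the instances in lexicographic order of these sequences, breaking ties by job and then by position. The name of a job determines its sequence, so the instances of each job are consecutive.

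## 7. ANALYSIS OF THE HARD INPUTS

Fix a deterministic $q$-pass algorithm with at most $2^M$ memory states. We show that each pass uncovers essentially one level of secrets, so that those of level 0 are still unknown at the end. We regard a level-0 input as having a single stage, which holds its secret.

A *block* of depth $\tau\in\{0,\dots,q\}$ is a sequence of stages $\beta=(i_q,\dots,i_{q-\tau+1})$. The *copies of $\beta$* are the inputs of level $q-\tau$ reached by descending through these stages. They are named by sequences of $\tau$ addresses, and the set of names does not depend on the secrets. Their instances form a contiguous *segment* of the stream. A copy of $\beta$ is called special if each of the $\tau$ steps of the descent enters a special copy. The number $F_\beta$ of special copies is fixed, and

$$F_\beta\ge N_q\cdots N_{q-\tau+1}.\tag{3}$$

For a block $\beta$ and a stage $i$ of its copies, the *group* $\gamma=(\beta,i)$ consists of the $i$-th secrets of all copies of $\beta$. We write $\gamma(e)$ for the secret of copy $e$. The groups partition the secrets, and every block of positive depth is also the name of a group.

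Order the groups lexicographically, except that a sequence comes *after* all its proper extensions. Let $B_\gamma$ be the secrets in the groups before $\gamma$. Let $A_\beta$ be the secrets in the groups after all proper extensions of $\beta$. If $\beta$ has positive depth, then $B_\beta$ is the complement of $A_\beta$.

**Observation 3** *Let $\gamma=(\beta,i)$ be a group.*

1. *The stream before the segment of $\beta$ is determined by $B_\gamma$, and the stream after it by $(B_\gamma,A_\beta)$.*
2. *The segment of $\beta$ is determined by the secrets outside $A_\beta$.*
3. *The set of special copies of $\beta$ is determined by $A_\beta$.*

To see this, consider an instance with stages $(i_q,\dots,i_1)$. Its job depends only on the group $(i_q,\dots,i_1,1)$. Its position depends only on the groups $(i_q,\dots,i_{\ell+1},i')$ with $i'<i_\ell$, for $\ell\in[q]$. None of these groups properly extends $\beta$ unless the instance lies in the segment of $\beta$. None belongs to $A_\beta$ unless the instance comes after that segment. This gives the first two items. Being special depends on the groups named by the nonempty prefixes of $\beta$, and these lie in $A_\beta$.

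For $\gamma=(\beta,i)$ with $\beta$ of depth $\tau$, define the *view* $V_\gamma$. It consists of $B_\gamma$, $A_\beta$, and the memory states at the end of the segment of $\beta$ in passes $1,\dots,\tau$.

**Lemma 6** *Let $\delta>0$, and suppose that $qM\le\delta^2s_\ell N_\ell\cdots N_q$ for all $\ell\in[q]$. Let $\gamma=(\beta,i)$ be a group, where $\beta$ has depth $\tau$, and let $e$ be a uniformly random special copy of $\beta$. Then $(V_\gamma,e,\gamma(e))$ is within total variation distance $\tau\delta$ of $(V_\gamma,e,U)$, where $U$ is an independent uniform value.*

PROOF. We use induction on $\tau$. For $\tau=0$ the view is $B_\gamma$, which is independent of the group $\gamma$.

Let $\tau\ge1$ and $\ell=q-\tau+1$. Let $\Pi$ be the $2\tau$ memory states at the beginning and at the end of the segment of $\beta$ in passes $1,\dots,\tau$. For each copy $f$ of $\beta$, let $\Delta_f\in[0,1]$ be the total variation distance from uniform of the law of $\gamma(f)$ given $(B_\gamma,\Pi)$.

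*Step 1: the distance to be bounded equals $\mathbb E\,\Delta_e$.* Let $H$ be the secrets that are in neither $B_\gamma$ nor $A_\beta$. They include the group $\gamma$. Fix $B_\gamma$. By Observation 3, the event that $\Pi$ takes a given value is the intersection of two events.

- The segment turns each given beginning state into the given end state. This depends only on $H$.
- The rest of the stream produces each given beginning state from the previous end state, or from the initial state in pass 1. This depends only on $A_\beta$.

Hence $H$ and $A_\beta$ remain independent given $(B_\gamma,\Pi)$. The view $V_\gamma$ and the triple $(B_\gamma,A_\beta,\Pi)$ determine each other, and $e$ is chosen using only $A_\beta$ and fresh randomness. So for each $f$, the law of $\gamma(f)$ given $(V_\gamma,e)$ is its law given $(B_\gamma,\Pi)$. This proves the claim.

*Step 2: few copies have a large $\Delta_f$.* The secrets $\gamma(f)$ are independent of each other and of $B_\gamma$. Pinsker's inequality and the superadditivity of mutual information for independent variables give

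$$\mathbb E\sum_f\Delta_f^2\le\frac12\sum_f\mathrm I(\gamma(f);B_\gamma,\Pi)\le\frac12\,\mathrm I(\gamma;\Pi\mid B_\gamma)\le\tau M.\tag{4}$$

*Step 3: the special copies are typical.* Write $\beta=(\beta',i')$. We can generate $e$ by choosing a uniformly random special copy $e'$ of $\beta'$ and then descending to the address $(r,x,\beta(e'))$, with $r$ and $x$ uniform and independent. Let $\tilde e$ be generated in the same way, but with an independent uniform label in place of $\beta(e')$.

We claim that the view $V_\beta$ determines $(B_\gamma,\Pi)$, and hence every $\Delta_f$. It contains the states at the end of the segment of $\beta'$ in passes $1,\dots,\tau-1$, and it determines the stream after that segment. So it determines the states at the start of passes $1,\dots,\tau$. It also contains $B_\beta$, which includes $B_\gamma$ and determines the stream up to the end of the segment of $\beta$. The claim follows.

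The induction hypothesis for the group $\beta$ now gives

$$\mathbb E\,\Delta_e\le\mathbb E\,\Delta_{\tilde e}+(\tau-1)\delta.$$

Given all the secrets, $\tilde e$ is uniform on a set of $s_\ell F_\beta$ copies. By (3) and (4),

$$(\mathbb E\,\Delta_{\tilde e})^2\le\mathbb E\,\Delta_{\tilde e}^2\le\frac{\tau M}{s_\ell F_\beta}\le\delta^2.$$

Thus $\mathbb E\,\Delta_e\le\tau\delta$. ∎

**Lemma 7** *If $q^3k^2M\le s_\ell N_\ell\cdots N_q$ for all $\ell\in[q]$, then the expected profit of the algorithm on the level-$q$ input is at most $6Y_q/k$.*

PROOF. Let $\beta$ have depth $q$, let $\gamma=(\beta,1)$, and let $e$ be a uniformly random special copy of $\beta$. The pair $(V_\gamma,e)$ determines the output of the algorithm, the interval of $e$, and the names of its $k$ jobs. A schedule assigns at most one job to that interval. So the output defines a guess for $\gamma(e)$ that is a function of $(V_\gamma,e)$. The guess is correct whenever the output is a schedule containing the instance of $e$.

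By Lemma 6 with $\delta=1/(qk)$, the guess is correct with probability at most $1/k+q\delta=2/k$. All genuine instances of $\beta$ have the same profit. Summing over $\beta$, the expected profit from genuine instances is at most $2Y_q/k$. By Lemma 5, decoys add at most $4Y_q/k$. ∎

It remains to choose the parameters.

**Lemma 8** *There are absolute constants $C$ and $n_0$ with the following property. Let $n\ge n_0$, $L\le n$ and $q\ge2$, and suppose that $k=\lfloor(\log^{(q)}L)/C\rfloor\ge2$. Then the gadgets can be chosen so that the hypothesis of Lemma 7 holds for $M=n2^{\sqrt{\log n}}$ and, after scaling, the input has at most $n$ jobs, at most $n$ slots, integer profits at most $n$, and length ratio at most $L$.*

PROOF. Since $k\ge2$, we have $q\le\log^*n$. For $C\ge8$ and $x\ge1$ we have $2C\cdot4^x\le2^{Cx}$. By induction, $Ck_\ell\le\log^{(q-\ell+1)}L$ for $\ell<q$. In particular, $\kappa=k_{q-1}$ satisfies $\kappa\le(\log\log L)/C$.

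Since $\kappa\ge4^{q-2}k$ and $K\le2qk^2$, we have $q\log(2K)=O(\kappa)$. We also have $\sum_{\ell\le q}\log k_\ell=\log k+\sum_{\ell<q}(2k_\ell+1)=O(\kappa)$. The inequality $\log(KT_\ell)\le2Kk_\ell\log(KT_{\ell-1})$ then gives $\log T_q\le2^{O(\kappa)}$. Put $\Gamma=T_1\cdots T_q$. As $T_\ell\ge T_{\ell-1}^2$, we have $\Gamma\le T_q^2$. All hidden constants are absolute, so a large enough $C$ ensures

$$K^q\le(\log L)^{1/8}\qquad\text{and}\qquad\log\Gamma\le(\log L)^{1/8}.\tag{5}$$

Set $s_1=\lceil2q^3k^3\Gamma\,2^{\sqrt{\log n}}\rceil$. For $\ell=1,\dots,q$, take the gadget $X_\ell$ from Lemma 4 and set $s_{\ell+1}=s_\ell N_\ell$. For large $n$ we have $\log s_1\le2\sqrt{\log n}$. As long as $s_\ell\le n$, Lemma 4 gives

$$\log s_{\ell+1}\le C'K^2\log\log n\cdot\log s_\ell$$

for an absolute constant $C'$. By induction and (5), for all $\ell\le q$ and large $n$,

$$\log s_{\ell+1}\le2(\log n)^{3/4}(C'\log\log n)^{\log^*n}\le\log n.$$

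In particular $k\Gamma Y_q\le s_1Y_q=s_{q+1}\le n$. Replace $X_q$ by a disjoint union of copies of itself, so that $n/2\le k\Gamma Y_q\le n$. Then for every $\ell\in[q]$,

$$s_\ell N_\ell\cdots N_q=s_1Y_q\ge q^3k^2\,n2^{\sqrt{\log n}},$$

which is the hypothesis of Lemma 7.

Level $\ell$ multiplies the number of jobs by $N_\ell\sum_ic_i\le N_\ell T_\ell$, so there are at most $k\Gamma Y_q\le n$ jobs. Stretch each track to $T_q$ slots and lay the tracks end to end. This uses $T_qY_q\le n$ slots, and by (5) all lengths lie between 1 and $T_q\le L$. Finally, at each level scale all profits by $hc_h$. The multiplier of stage $i$ becomes the integer $c_h/c_i\le T_\ell$, so all profits are integers not exceeding $\Gamma\le n$. ∎

By Lemma 5, every input of level $q$ has $OPT\ge Y_q$ before scaling. Lemma 7 applies to a randomized algorithm for each fixed choice of its random bits. Its ratio is therefore at least $k/6\ge(\log^{(q)}L)/(12C)$. If instead $\log^{(q)}L<2C$, this bound is trivial. We have proved our second theorem.

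**Theorem 2** *There are absolute constants $c>0$ and $n_0$ such that the following holds for all $n\ge n_0$, $2\le L\le n$ and $q\ge2$. Every randomized $q$-pass algorithm with at most $n2^{\sqrt{\log n}}$ bits of memory has approximation ratio at least $c\log^{(q)}L$ on inputs with at most $n$ jobs and length ratio at most $L$. This holds even for inputs with one resource, with times and profits at most $n$, and in which the instances of each job are consecutive in the stream and have equal lengths and equal profits.*

If $\alpha\ge c\log^{(q)}L$, then $\log^*L\le q+\log^*\alpha+O(1)$. A one-pass algorithm is also a two-pass algorithm, so the two theorems answer the question of the introduction.

**Corollary 1** *Let $n\ge n_0$ and $2\le L\le n$, and let the input numbers be polynomial in $n$. A constant approximation can be computed in $\log^*L$ passes with $O(n\log^4n)$ bits. Every $\alpha$-approximation with at most $n2^{\sqrt{\log n}}$ bits makes at least $\log^*L-\log^*\alpha-O(1)$ passes.*
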